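\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\N}{\mathbb{N}}

\title{Metastability of the proximal point algorithm in CAT(0) spaces via self-contractedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We give a short, self-contained proof of the theorem of Leu\c stean and Sipo\c s on the metastability of the proximal point algorithm in totally bounded CAT(0) spaces, with their exact bounds. The quantitative theory of Fej\'er monotone sequences is replaced by the fact that the iterates form a self-contracted sequence. The proof also yields a rate of metastability that depends only on the modulus of total boundedness.
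\end{abstract}

\section{Introduction}

Let $f:X\to(-\infty,+\infty]$ be a convex proper function on a CAT(0) space $X$, and fix positive step-sizes $(\gamma_n)_{n\in\N}$. The {\it proximal point algorithm} passes from a point $x_n$ to
\begin{equation}\label{ppa}
x_{n+1}={\arg\!\min}_{y\in X}\left[f(y)+\frac1{2\gamma_n}d^2(x_n,y)\right].
\end{equation}
In Hilbert spaces the method is due to Martinet \cite{Mar70} and Rockafellar \cite{Roc76}. If $X$ is complete and $f$ is lower semicontinuous (lsc), each step is well defined, by work of Jost \cite{Jos95}. Under these assumptions, when $f$ has a minimizer and $\sum_n\gamma_n=\infty$, Ba\v c\'ak \cite{Bac13} showed that $(x_n)$ converges weakly to a minimizer, and strongly if $f$ is uniformly convex or $X$ is locally compact.

Leu\c stean and Sipo\c s \cite{LeuSip18}, continuing \cite{LeuSip17}, made both cases of strong convergence quantitative. Their main theorem \cite[Theorem 4.1]{LeuSip18} concerns totally bounded spaces. It provides a {\it rate of metastability}, that is, a functional $\Phi:\N\times\N^\N\to\N$ such that, for all $k\in\N$ and $g:\N\to\N$,
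\[
\exists N\le\Phi(k,g)\ \forall i,j\in[N,N+g(N)]\ \left(d(x_i,x_j)\le\frac1{k+1}\right).
\]
It also provides a second bound, for an $N$ from which, in addition, the values $f(x_n)$ are almost minimal. The purpose of this paper is to give a simpler proof of that theorem.

The original proof starts from Fej\'er monotonicity: the distance from $x_n$ to a minimizer never increases. The algorithm only produces approximate minimizers, for which this holds up to an error. To control the error, one shows that approximate minimizers are approximate fixed points of the resolvents, and accumulates the defects by nonexpansivity into a modulus of uniform Fej\'er monotonicity. The general results of Kohlenbach, Leu\c stean and Nicolae \cite[Theorems 5.1, 5.8 and Corollary 5.9]{KohLeuNic18} then give the bounds. This framework has since been extended to more general sequences \cite{KohPin23,Pis23}, to stochastic algorithms \cite{NerPisPow26} and to continuous time \cite{FrePis26}.

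We measure the distance to a {\it later iterate} instead, and then there is no error to control:
\begin{equation}\label{sc}
d(x_j,x_l)\le d(x_i,x_l)\qquad\text{whenever } i\le j\le l.
\end{equation}
Thus, if two iterates are close, so are all the iterates between them. Total boundedness supplies two close iterates along the orbit of $n\mapsto n+g(n)$, and metastability follows at once. The resulting rate involves neither $f$, nor the starting point, nor the step-sizes. One further estimate shows that the index found in this way also obeys the particular bound of \cite{LeuSip18}. All the facts we need about the algorithm come from a single inequality, proved in Section~\ref{prelim}. Section~\ref{unif} uses it to recover the uniformly convex case, and Section~\ref{meta}, which is independent of Section~\ref{unif}, proves the main theorem. No outside result is used in the proofs.

Property \eqref{sc} is not new. Daniilidis, Ley and Sabourau \cite{DanLeySab10} called curves satisfying it {\it self-contracted}. It was established for proximal sequences in $\mathbb R^n$ by Daniilidis, David, Durand-Cartagena and Lemenant \cite[Proposition 4.16]{DDDL15}, who deduced length bounds independent of the step-sizes, and in complete CAT(0) spaces by Ohta \cite[Proposition 4.6]{Oht20}. Our Claim~1 below is a finitary form of the convergence argument in \cite[Proposition 2.2]{DanLeySab10}; see also \cite[Lemma 3.4]{Oht20}. The device of applying a modulus of total boundedness to a recursively chosen subsequence comes from the Fej\'er approach \cite{KohLeuNic18}. What we add, and have not found in the literature, is the use of \eqref{sc} to obtain metastability, together with the estimate (Claim~2) that recovers the bounds of \cite{LeuSip18}.

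Some notation will be used throughout. We have $0\in\N$, and intervals $[m,n]$ of indices consist of natural numbers. For $h:\N\to\N$, we write $h^{(s)}$ for the $s$-th iterate of $h$ and put
\[
h^M(n)=\max_{i\le n}h(i),\qquad \widetilde h(n)=n+h(n).
\]
We call $h$ a {\it rate of convergence} of $(x_n)$ to $p$ if $d(x_n,p)\le\frac1{k+1}$ whenever $n\ge h(k)$. We call $\theta:\N\to\N$ a {\it rate of divergence} of $\sum_n\gamma_n$ if $\gamma_0+\dots+\gamma_{\theta(P)}\ge P$ for every $P\in\N$.

\section{Preliminaries and the basic inequality}\label{prelim}

From now on $(X,d)$ is a CAT(0) space. For $x,y\in X$ and $0\le\lambda\le1$, let $(1-\lambda)x+\lambda y$ be the point at distance $\lambda d(x,y)$ from $x$ on the geodesic from $x$ to $y$. The CAT(0) condition says that, for all $z\in X$,
\begin{equation}\label{cat0}
d^2(z,(1-\lambda)x+\lambda y)\le(1-\lambda)d^2(z,x)+\lambda d^2(z,y)-\lambda(1-\lambda)d^2(x,y).
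\end{equation}
We fix a function $f:X\to(-\infty,+\infty]$ that is convex along geodesics and proper (not identically $+\infty$), positive numbers $\gamma_n$, and a sequence $(x_n)$ satisfying \eqref{ppa}. As in \cite[Theorem 4.1]{LeuSip18}, the existence of this sequence is part of the data. We need neither completeness nor lower semicontinuity. Put
\[
t_0=0,\qquad t_n=\gamma_0+\dots+\gamma_{n-1}.
\]

The following estimate is standard; compare \cite{Gul91} for Hilbert spaces, and \cite{Bac13} and \cite[Lemma 3.2]{Bac14} for CAT(0) spaces.

\begin{lemma}\label{basic}
The sequence $(f(x_n))$ is nonincreasing, and finite for $n\ge1$. For all $i<j$ and all $q\in X$ with $f(q)<\infty$,
\begin{equation}\label{evi}
d^2(x_j,q)+2(t_j-t_i)\big(f(x_j)-f(q)\big)\le d^2(x_i,q).
\end{equation}
\end{lemma}
\begin{proof}
Fix $n$. The point $u=x_{n+1}$ minimizes the proper function $h=2\gamma_nf+d^2(x_n,\cdot)$. Hence $f(u)<\infty$, and $h(u)\le h(x_n)$ gives $f(u)\le f(x_n)$. By convexity and \eqref{cat0}, for $0<\lambda<1$,
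\[
h(u)\le h((1-\lambda)u+\lambda q)\le(1-\lambda)h(u)+\lambda h(q)-\lambda(1-\lambda)d^2(u,q).
\]
Subtract $(1-\lambda)h(u)$, divide by $\lambda$ and let $\lambda\to0$ to get $h(u)+d^2(u,q)\le h(q)$. Dropping the term $d^2(x_n,u)$ on the left leaves
\[
d^2(x_{n+1},q)+2\gamma_n\big(f(x_{n+1})-f(q)\big)\le d^2(x_n,q).
\]
Now sum over $n\in[i,j-1]$ and use $f(x_{n+1})\ge f(x_j)$.
\end{proof}

For $b>0$ and $\theta:\N\to\N$, consider the nondecreasing function
\begin{equation}\label{beta}
\beta_{b,\theta}(k)=\theta^M\left(\left\lceil\frac{b^2(k+1)}2\right\rceil\right)+1
\end{equation}
of \cite{LeuSip17}. If $\theta$ is a rate of divergence of $\sum_n\gamma_n$, then by definition
\begin{equation}\label{time}
t_{\beta_{b,\theta}(k)}\ge\frac{b^2(k+1)}2\qquad\text{for all }k\in\N.
\end{equation}

\begin{proposition}\label{conseq}
\leavevmode
\begin{enumerate}[(i)]
\item The sequence $(x_n)$ satisfies \eqref{sc}.
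\item Let $p$ be a minimizer of $f$ and let $b>0$ satisfy $d(x_0,p)\le b$. Then, for all $n\ge1$,
\[
d(x_n,p)\le b\qquad\text{and}\qquad f(x_n)-\min f\le\frac{b^2}{2t_n}.
\]
\item If, moreover, $\theta$ is a rate of divergence of $\sum_n\gamma_n$, then $f(x_n)\le\min f+\frac1{k+1}$ for all $k\in\N$ and $n\ge\beta_{b,\theta}(k)$.
\end{enumerate}
\end{proposition}
\begin{proof}
For (i) we may assume $i<j\le l$; take $q=x_l$ in \eqref{evi} and use $f(x_j)\ge f(x_l)$. For (ii), take $q=p$, $i=0$ and $j=n$; both terms on the left of \eqref{evi} are then nonnegative. Part (iii) follows from (ii) and \eqref{time}.
\end{proof}

\section{Rates of convergence for uniformly convex functions}\label{unif}

Let $\varphi:[0,\infty)\to[0,\infty]$ be nondecreasing, with $0$ as its only zero. The function $f$ is {\it uniformly convex with modulus} $\varphi$ if, for all $x,y\in X$ and $0<\lambda<1$,
\[
f((1-\lambda)x+\lambda y)+\lambda(1-\lambda)\varphi(d(x,y))\le(1-\lambda)f(x)+\lambda f(y).
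\]
In this case it suffices to combine Proposition~\ref{conseq} with the usual growth estimate at the minimizer. We read $1/\infty$ as $0$.

\begin{theorem}\label{thm-uc}
Let $f$ be uniformly convex with modulus $\varphi$, and let $p$, $b$, $\theta$ be as in Proposition~\ref{conseq}. Then $(x_n)$ converges to $p$ with rate
\[
k\mapsto\beta_{b,\theta}\left(\left\lceil\frac1{\varphi\left(\frac1{k+1}\right)}\right\rceil\right).
\]
\end{theorem}
\begin{proof}
For $n\ge1$ and $0<\lambda<1$, uniform convexity gives
\[
\min f+\lambda(1-\lambda)\varphi(d(p,x_n))\le(1-\lambda)\min f+\lambda f(x_n).
\]
Subtracting $\min f$, dividing by $\lambda$ and letting $\lambda\to0$, we get $\varphi(d(p,x_n))\le f(x_n)-\min f$. From the stated index on, the right side is less than $\varphi\left(\frac1{k+1}\right)$ by Proposition~\ref{conseq}.(iii), and so $d(p,x_n)<\frac1{k+1}$.
\end{proof}

Since $\beta_{b,\theta}$ is nondecreasing, this contains \cite[Theorem 3.1]{LeuSip18}, where the numerator is $8$ instead of $1$.

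\section{Rates of metastability for totally bounded spaces}\label{meta}

Following \cite{Ger08,KohLeuNic18}, we say that $\alpha:\N\to\N$ is a {\it modulus of total boundedness} for $X$ if, for each $r\in\N$, every sequence $(y_s)$ in $X$ has indices $s<s'\le\alpha(r)$ with $d(y_s,y_{s'})\le\frac1{r+1}$. In that case $\alpha(r)\ge1$ for all $r$, and $\alpha^M$ is such a modulus too.

Table~\ref{bounds} lists the functionals of \cite{LeuSip18}, with the recursion defining $\Psi$ written as an iteration. The value $L(-1)$, which occurs only if $g(0)=0$, is read as $L(0)$.

\begin{table}[ht!]
\centering
\begin{tabular}{|l|}
\hline\\[-2mm]
$\chi_L(n,m,r)=2L(n+m-1)\,(m(r+1)+1)^2-1$\\[2mm]
$H_{k,g}(n)=\beta_{b,\theta}\big(\max_{i\le n}\chi_L(i,g(i),4k+3)\big)$\\[2mm]
$\Psi_{b,\theta,L,\alpha}(k,g)=H_{k,g}^{(\alpha(4k+3))}(0)$\\[4mm]
$g_l(n)=g^M(n+l)+l$\\[2mm]
$\Omega_{b,\theta,L,\alpha}(k,g)=\Psi_{b,\theta,L,\alpha^M}\big(k,g_{\beta_{b,\theta}(k)}\big)+\beta_{b,\theta}(k)$\\[2mm]
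\hline
\end{tabular}
\caption{The bounds of Leu\c stean and Sipo\c s; $\beta_{b,\theta}$ is defined in \eqref{beta}.}\label{bounds}
\end{table}

Parts (i) and (ii) of the next theorem are \cite[Theorem 4.1]{LeuSip18}, with the misprint $x_m$ for $f(x_m)$ in the arXiv version corrected. Part (iii) is a by-product of the proof.

\begin{theorem}\label{main}
Let $\alpha$ be a modulus of total boundedness for the CAT(0) space $X$, and let $(x_n)$ be the proximal point algorithm for a convex proper function $f$ on $X$, with step-sizes $\gamma_n>0$. Suppose that
\begin{enumerate}[(a)]
\item $b>0$, and $f$ has a minimizer $p$ with $d(x_0,p)\le b$;
\item $\theta$ is a rate of divergence of $\sum_n\gamma_n$;
\item $L:\N\to\N$ is nondecreasing and $\gamma_i\le L(n)$ whenever $i\le n$.
\end{enumerate}
Then the following hold.
\begin{enumerate}[(i)]
\item The sequence $(x_n)$ has the rate of metastability $\Psi_{b,\theta,L,\alpha}$.
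\item Given $k\in\N$ and $g:\N\to\N$, some $N\le\Omega_{b,\theta,L,\alpha}(k,g)$ satisfies both
\begin{align*}
d(x_i,x_j)&\le\frac1{k+1}&&\text{for all }i,j\in[N,N+g(N)],\\
f(x_m)&\le\min f+\frac1{k+1}&&\text{for all }m\ge N.
\end{align*}
\item Even without (a), (b) and (c), the sequence $(x_n)$ has the rate of metastability
\[
\Phi_\alpha(k,g)=\widetilde g^{\,(\alpha(2k+1)-1)}(0).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $k$ and $g$. Call an interval of indices {\it stable} if $d(x_i,x_j)\le\frac1{k+1}$ for all $i,j$ in it, and define
\[
N_0=0,\qquad N_{s+1}=N_s+g(N_s).
\]

\noindent{\bf Claim 1:} For every $r\ge2k+1$ there is an $s<\alpha(r)$ such that $[N_s,N_{s+1}]$ is stable.\\[1mm]
{\bf Proof of claim:} By the definition of $\alpha$, there are $s<s'\le\alpha(r)$ with $d(x_{N_s},x_{N_{s'}})\le\frac1{2k+2}$. Every $j\in[N_s,N_{s+1}]$ satisfies $N_s\le j\le N_{s'}$, so by \eqref{sc}
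\[
d(x_j,x_{N_{s'}})\le d(x_{N_s},x_{N_{s'}})\le\frac1{2k+2}.
\]
The triangle inequality now gives stability. \hfill$\blacksquare$

\medskip

Let $\sigma$ be the least $s$ for which $[N_s,N_{s+1}]$ is stable. By Claim~1, $\sigma<\alpha(2k+1)$, so $N_\sigma\le\Phi_\alpha(k,g)$. This already proves (iii).

Now assume (a)--(c), and write $\beta=\beta_{b,\theta}$ and $H=H_{k,g}$. To bound the same index $N_\sigma$ by $\Psi$, we check that an unstable interval cannot end late.

\medskip

\noindent{\bf Claim 2:} If $[n,n+m]$ is not stable, then $n+m<\beta(\chi_L(n,m,4k+3))$.\\[1mm]
{\bf Proof of claim:} Choose $i<j$ in $[n,n+m]$ with $D:=d(x_i,x_j)>\frac1{k+1}$. Put $T=mL(n+m-1)$, so that $t_j-t_i\le t_{n+m}-t_i\le T$ by (c). If $i\ge1$, then \eqref{evi} with $q=x_i$ and Proposition~\ref{conseq}.(ii) give
\[
D^2\le2T\big(f(x_i)-\min f\big)\le\frac{b^2T}{t_i}.
\]
Thus $t_iD^2\le b^2T$, which holds for $i=0$ as well. Also $D\le2b$, since all iterates are within $b$ of $p$. Hence $t_{n+m}D^2\le(t_i+T)D^2\le5b^2T$. Writing $c=\chi_L(n,m,4k+3)$ and using \eqref{time} in the last step, we get
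\[
t_{n+m}<5b^2T(k+1)^2\le b^2L(n+m-1)\big(m(4k+4)+1\big)^2=\frac{b^2(c+1)}2\le t_{\beta(c)}.
\]
As $(t_n)$ is increasing, $n+m<\beta(c)$. \hfill$\blacksquare$

\medskip

The two remaining parts follow.
\begin{enumerate}[(i)]
\item By Claim~2, $N_{s+1}\le H(N_s)$ for all $s<\sigma$. Since $H$ is nondecreasing, induction shows that $N_\sigma\le H^{(\sigma)}(0)$ and that $s\mapsto H^{(s)}(0)$ is nondecreasing. Claim~1 with $r=4k+3$ gives $\sigma<\alpha(4k+3)$. Therefore
\[
N_\sigma\le H^{(\alpha(4k+3))}(0)=\Psi_{b,\theta,L,\alpha}(k,g).
\]
\item Let $l=\beta(k)$. By (i), applied to $\alpha^M$ and $g_l$, there is an $n\le\Psi_{b,\theta,L,\alpha^M}(k,g_l)$ such that $[n,n+g_l(n)]$ is stable. Put $N=n+l$. Then $N\le\Omega_{b,\theta,L,\alpha}(k,g)$, and $[N,N+g(N)]$ is stable because it is contained in $[n,n+g_l(n)]$. Since $N\ge\beta(k)$, the bound on $f(x_m)$ is Proposition~\ref{conseq}.(iii).\qedhere
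\end{enumerate}
\end{proof}

Claim~1 holds for any choice of $N_0$. Starting from $N_0=\beta_{b,\theta}(k)$ shows that the conclusion of (ii) also holds, without hypothesis (c), for some
\[
N\le\widetilde g^{\,(\alpha(2k+1)-1)}\big(\beta_{b,\theta}(k)\big).
\]

Finally, neither of the rates $\Phi$ and $\Psi$ dominates the other, which is why (i) needs Claim~2. For example, if $\gamma_n=L(n)=b=1$, $\theta(P)=P$ and $g$ is constantly $m$, then
\[
\Phi_\alpha(k,g)=m\,(\alpha(2k+1)-1),\qquad\Psi_{b,\theta,L,\alpha}(k,g)=(m(4k+4)+1)^2+1.
\]
The proof shows that the single index $N_\sigma$ satisfies both bounds.

\end{document}
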